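# Learning Boltzmann policies and transition models of Markov decision processes with a dimension-free leading term in the regret

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy learning; Learning transition dynamics; Markov decision processes; Sample complexity; Maximum likelihood estimation

## Abstract

We study the regret of learning the policy and transition probabilities of a finite Markov decision process from $m$ independent demonstrations. The kernels to be learned are assumed to be exactly of Boltzmann type, with $d$ bounded features and a bounded parameter. Existing high-probability bounds are of order $\sqrt{d/m}$. We give a polynomial-time estimator with the following guarantee. For any payoff in $[0,1]$ that is fixed in advance and hidden from the learner, the regret is $O(\sqrt{\log m\,\log(1/\delta)/m})+\tilde O(d/m)$ with probability $1-\delta$. The horizon and the size of the parameter enter only through logarithms in the second term. Hence $\tilde O(d/\varepsilon+1/\varepsilon^2)$ episodes suffice for regret $\varepsilon$, which is optimal up to logarithmic factors. The learned rule lies outside the Boltzmann family and keeps $O(\log m)$ counters. When trained on independent stationary tuples, it is a stationary rule with average-reward regret $\tilde O(\sqrt{\kappa/m}+\kappa d/m)$, where $\kappa$ is the condition number of the learned chain. We also show that maximum likelihood, with or without an $\ell_1$ constraint, can have regret of order $\sqrt{d/m}$.

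## 1. Introduction

When a Markov Decision Process (MDP) is too large to solve, or its model is unknown, one can learn from an agent who already controls it. Health records show which treatments physicians chose and how patients responded. Logs of a teleoperated robot show the commands and the resulting motion. A standard approach is to fit Boltzmann (softmax) models to the actions and next states by maximum likelihood.

The quantity of interest is the reward that the fitted models earn or predict. The usual analysis bounds the log loss by roughly $d/m$, for $d$ parameters and $m$ samples, and then takes a square root to bound the regret. This suggests that regret $\varepsilon$ costs $d/\varepsilon^2$ samples.

That is the price of estimating all $d$ parameters. However, a given reward is sensitive, to first order, to only one direction of the estimation error. If the error is spread evenly and has no systematic component, its size in that direction is $1/\sqrt m$. The learner cannot target the direction, because it depends on the unknown reward and dynamics. The question is whether one estimator can be this accurate in every fixed direction, for arbitrary features and arbitrarily long episodes.

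We show that such an estimator exists for well-specified Boltzmann models, and that maximum likelihood is not one.

### 1.1. Related Work

Hanawal et al. [11] learn a sparse Boltzmann policy from stationary samples. Xu, Zhu and Paschalidis [23] also learn the transition model. They bound the average-reward regret by a multiple of $\kappa\sqrt\varepsilon$, where $\varepsilon$ is the excess log loss and $\kappa$ is a condition number of the learned chain. Their formulation is our starting point. Perturbation bounds that scale with the square root of the mixing time appear in [13].

For episodic problems, Foster, Block and Misra [9] prove that maximum likelihood over a finite class $\Pi$ has regret $O(\sqrt{\log(|\Pi|/\delta)/m})$ at any horizon. They also show that a term $1/\sqrt m$ is unavoidable for stochastic experts. For Boltzmann policies their method gives $\tilde O(\sqrt{d/m})$ in polynomial time [18]. To our knowledge, this is the best previous high-probability bound. Rates of order $1/m$ for divergences, as in [18,19], again lose a square root when converted to rewards. For tabular policies, Rajaraman et al. [17] obtain a fast rate for the signed regret averaged over data sets. Such a bound does not control the policy learned from one data set.

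In statistics, an estimator that is accurate for many functionals at once is said to have the plug-in property [2]. Expansions of maximum likelihood in growing dimension [16] rely on regularity of the model, and its bias can be substantial [20]. A sample complexity of the form $d/\varepsilon+1/\varepsilon^2$ arises for different reasons in stochastic convex optimization [4].

We borrow several ideas. Comparing the chosen alternative with a sampled one goes back to McFadden [15]. Repeated removal of high-leverage points comes from [8,3], and the use of several leverage scales resembles [1]. The proofs use cross-fitting [6] over balanced half-samples [14], and a sequential weighting related to [7].

### 1.2. Contributions

Our main result, Theorem 5.3, is a Bernstein-type inequality for the learned rule. For each fixed payoff $F\in[0,1]$, with probability $1-\delta$,
$$|\mathrm{Reg}(F)|\le C\sqrt{\frac{\mathrm{Var}(F)\,\log m\,\log(2/\delta)}{m}}+\tilde O\Big(\frac dm\Big).$$
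It requires a well-specified model with bounded features and parameter. It needs no mixing, no eigenvalue condition on the features, and no lower bound on action probabilities. The numbers of states and actions do not appear. Once $m\ge d^2$, the expert's value is matched as accurately, up to logarithms, as it could be measured if the rewards were observed.

We derive consequences for policy improvement in a learned model and for the average-reward setting of [23]. We then show that the rate is optimal up to logarithms, that $d$ cannot be replaced by the sparsity of the parameter, and that no tuning of $\ell_1$-constrained maximum likelihood attains the rate.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 shows that the estimation error is linear in the noise up to a small remainder. Section 5 bounds the regret, Section 6 gives the lower bounds, and Section 7 concludes.

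*Notational conventions:* A prime denotes transpose, $|\cdot|$ the Euclidean norm, and $\preceq$ the semidefinite order. We write $\mathsf H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. The letters $c,C$ denote positive absolute constants. We put $L=\log(mTdK/\delta)$, with $T$ and $K$ defined below and $\delta\le1/2$. The notations $X\lesssim Y$ and $X=\tilde O(Y)$ mean $X\le L^CY$.

## 2. Problem Formulation

Consider a finite MDP. As in [23], Boltzmann policies and transition models have the form
$$\mu_\theta(a|s)\propto e^{\theta'\phi(s,a)},\qquad P_\xi(q|s,a)\propto e^{\xi'\psi(s,a,q)},\tag{1}$$
with known features $\phi\in[0,1]^n$ and $\psi\in[0,1]^N$, and known sets of feasible actions and next states. The following definition covers both.

**Definition 1.** In a *Boltzmann process*, an episode has $T$ steps. At step $t$, a context $s_t$ is drawn from a finite set by an arbitrary unknown mechanism, which may depend on all earlier contexts and choices. A choice $a_t$ is then drawn from a finite set with probability $\mu^*(a|s_t)\propto e^{\theta^{*\prime}\phi(s_t,a)}$. The features $\phi\in[0,1]^d$ and a bound $K\ge\max\{1,\|\theta^*\|_\infty\}$ are known.

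There are three cases of interest.

1. *Learning the policy.* Contexts are states, choices are actions, and $d=n$. The dynamics are arbitrary.
2. *Learning the model.* Contexts are state-action pairs, choices are next states, and $d=N$. The agent's policy is arbitrary.
3. *Learning both.* The two kinds of steps alternate, features are padded with zeros, and $d=n+N$.

A *payoff* is any function $F\in[0,1]$ of the contexts and choices in an episode, such as the normalized total reward. The learner sees independent episodes, but not $F$, and returns a rule $\hat\mu$ for making choices. Its regret is
$$\mathrm{Reg}(F)=\mathbb E_{\mu^*}F-\mathbb E_{\hat\mu}F,$$
where both expectations use the true context mechanism. The regret is random because $\hat\mu$ depends on the data. We write $\mathrm{Var}(F)$ for the variance under $\mu^*$.

We assume three independent batches of $m$ episodes each, with $m\ge4$ a power of two. This affects only constants.

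## 3. Estimating the Policy and Transition Probabilities

We first compute a maximum likelihood pilot $\theta_0$, with choice probabilities $\mu_0$. We then estimate its error $\Delta=\theta^*-\theta_0$ from pairwise comparisons.

At each observed step, draw $b_t\sim\mu_0(\cdot|s_t)$ and list $a_t,b_t$ in random order as $(a_t^+,a_t^-)$. Let the *label* $y_t$ be $1$ if $a_t$ was listed first and $-1$ otherwise. Put
$$x_t=\tfrac12\big(\phi(s_t,a_t^+)-\phi(s_t,a_t^-)\big).$$
Given the past and $s_t$, the pair has law $\nu_t=\frac12(\mu^*\otimes\mu_0+\mu_0\otimes\mu^*)$. Given also the pair, Bayes' rule shows that $y_t$ has mean
$$\beta_t=\tanh(\Delta'x_t).\tag{2}$$
We write $e_t=y_t-\beta_t$. The pair is always regarded as revealed before the label. The Gram matrix of an episode is $H=\sum_tx_tx_t'$.

A single logistic fit to (2) would let a few influential comparisons bias the predictions everywhere. We therefore fit one model for each leverage level $h$. The fit at level $h$ will differ from a linear statistic by a total squared error $\tilde O(dh)$, and it will be needed on only $\tilde O(d/h)$ of the $m$ episodes. The geometric mean of these quantities is $\tilde O(d)$ at every level.

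Let $\lambda=1/(mdK^2)$ and $h_0=L^{-C_0}$, where $C_0$ is a large absolute constant. The *levels* are $h_0,h_0/2,h_0/4,\dots$, ending with the first one that is at most $1/m$. We may assume $m\ge\max\{d,1/h_0\}$, since otherwise our upper bounds are trivial.

> **Algorithm 1.** Leverage-stratified correction of maximum likelihood.
>
> **Initialization:** Let $\theta_0$ maximize the likelihood of batch 1 over $[-K,K]^d$. Form the comparisons $(x_t,y_t)$ in batches 2 and 3.
>
> **Training phase:** For each level $h$:
>
> 1. Start with all episodes of batch 2, and let $M=\lambda I+\sum_iH_i$ over the remaining episodes. While some remaining episode has $\mathrm{tr}(M^{-1}H_i)>h$, delete it and update $M$. Call the final matrix $M_h$.
> 2. Call step $t$ of an episode *$h$-active* if $\sum_{j\le t}x_j'M_h^{-1}x_j\le4h$.
> 3. Let $v_h$ maximize $\sum\big(y\,v'x-\log\cosh v'x\big)-\frac\lambda2|v|^2$, summing over the $h$-active steps of batch 3.
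>
> **Deployment phase:** At step $t$, draw $a_t^+,a_t^-$ independently from $\mu_0(\cdot|s_t)$ and form $x_t$. The *level of the step* is the smallest $h$ for which it is $h$-active. Set $\hat\beta_t=\tanh(v_h'x_t)$ for this $h$, or $\hat\beta_t=0$ if there is none. Let $\bar\beta_t$ be $\hat\beta_t$ clipped to $[-\frac12,\frac12]$. Choose $a_t^+$ with probability $\frac12+\bar\beta_t$, and $a_t^-$ otherwise.

Training solves $O(\log m)$ concave programs, for which accuracy $e^{-CL}$ suffices. The running time is polynomial in $m,T,d,L$ and the number of alternatives per context. The deployed rule keeps one counter per level.

## 4. Generalization Guarantees

An event is *overwhelming* if it fails with probability at most $e^{-CL}$, where $C$ can be made any absolute constant by adjusting the constants in $\lesssim$. We intersect polynomially many such events, in $m$ and $T$, without comment. All statements in this section hold on an overwhelming event. Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ refer to a fresh expert episode with its comparisons, with the training data held fixed.

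We use three standard facts.

**(F1)** *PAC-Bayes inequality* [5]. Let $Z_1,\dots,Z_m$ be i.i.d., let $f_g(Z)\in[0,1]$, and let $Q_0$ be a fixed law for $g$. Simultaneously for all laws $Q$, each of the numbers $\int\sum_if_g(Z_i)\,dQ$ and $m\int\mathbb Ef_g(Z)\,dQ$ is at most twice the other plus $C(\mathrm{KL}(Q\|Q_0)+L)$. Taking $Q_0$ uniform on a net gives a uniform version with additive error $\tilde O(d)$. This version applies to families with $O(d)$ real parameters whose ranges and Lipschitz constants are $e^{O(L)}$.

**(F2)** *Freedman's inequality* [21], with a union bound over dyadic values of the variance. If $\mathbf d_k$ are at most $e^{O(L)}$ martingale differences in $\mathbb R$ or $\mathbb R^d$ with $|\mathbf d_k|\le B$, then
$$\Big|\sum_k\mathbf d_k\Big|^2\lesssim B^2+\sum_k\mathbb E\big[|\mathbf d_k|^2\mid\text{past}\big].$$

**(F3)** *Matrix Bernstein inequality* [22]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B\le1$. If its mean is $\preceq I$, then it differs from its mean by $\tilde O(\sqrt B)$ in operator norm.

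The constant $C_0$ is used only to make quantities of the form $L^C\sqrt{h_0}$ small, where $C$ does not depend on $C_0$.

We begin with the pilot. Let $\eta_t=\mathsf H^2(\mu_0(\cdot|s_t),\mu^*(\cdot|s_t))$, and let $\sigma_0$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{j\le t}\eta_j\le1$.

**Lemma 4.1.** *We have*
$$\mathbb P(\sigma_0<T)+\mathbb E\sum_{t\le\sigma_0}(\eta_t+\beta_t^2)\lesssim d/m.$$
*In particular, $\mathbb E\min\{1,\sum_t\beta_t^2\}\lesssim d/m$.*

*Proof.* We follow the usual likelihood argument [24,9]. Define $\eta_t(\theta)$ as $\eta_t$ with $\mu_\theta$ in place of $\mu_0$. For fixed $\theta$, the conditional mean of $\sqrt{\mu_\theta/\mu^*}$ at a step is $1-\eta_t(\theta)/2$. So
$$\exp\Big\{\tfrac12\sum\log(\mu_\theta/\mu^*)+\tfrac12\sum\eta_t(\theta)\Big\},$$
with sums over batch 1, has mean at most one. Apply Markov's inequality on a fine net of $[-K,K]^d$. Since $\log\mu_\theta$ is $1$-Lipschitz for the $\ell_1$ norm and $\theta_0$ is at least as likely as $\theta^*$, the sum of the $\eta_t$ over batch 1 is $\tilde O(d)$. By (F1), $\mathbb E\min\{1,\sum_t\eta_t\}\lesssim d/m$. This bounds both $\mathbb P(\sigma_0<T)$ and $\mathbb E\sum_{t\le\sigma_0}\eta_t$.

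Finally, with $p=\mu^*\otimes\mu_0$ and $q=\mu_0\otimes\mu^*$,
$$\mathbb E_{\nu_t}\beta_t^2=\sum\frac{(p-q)^2}{2(p+q)}\le\mathsf H^2(p,q)\le2\eta_t.\qquad\square$$

Until Corollary 4.5, fix a level $h$. Write $M=M_h$, let $\ell=x'M^{-1}x$ be the leverage of a step, and put
$$\Sigma=\lambda I+m\,\mathbb E\sum_{\text{active}}xx',\qquad b=\log(1+mTd/\lambda)=O(L).$$
Both $M$ and $\Sigma$ lie between $\lambda I$ and $e^b\lambda I$. The next lemma shows that the filter built from batch 2 generalizes in all but a few directions.

**Lemma 4.2.** *(a) An episode has an inactive step with probability $\tilde O(d/(mh))$.*

*(b) The number $k$ of eigenvalues of $M^{-1/2}\Sigma M^{-1/2}$ below $1/16$ satisfies $k\lesssim dh$.*

*Proof.* Each deletion lowers $\log\det M$ by at least $\mathrm{tr}(M^{-1}H_i)>h$. So at most $db/h$ episodes are deleted.

For $A\succ0$, let $\hat A=J^{-1}\sum_{j\le J}g_jg_j'$, with independent $g_j\sim N(0,A)$ and $J=\lceil CL\rceil$. For fixed $H\succeq0$, the number $\mathrm{tr}(\hat AH)$ is within a factor two of $\mathrm{tr}(AH)$, except with probability $2e^{-J/16}\le m^{-2}$ [12]. We apply (F1) to batch 2, with $Q$ the law of one or two such sketches and with prior $N(0,2I/\lambda)$ for each vector. The covariances used below lie between $e^{-O(L)}I$ and $2I/\lambda$, so the divergence is $\tilde O(d)$.

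(a) Take $A=M^{-1}$ and $f=\mathbf 1\{\mathrm{tr}(\hat AH)>2h\}$. Then
$$m\,\mathbb P(\mathrm{tr}(AH)>4h)\le2db/h+\tilde O(d).$$

(b) Let $\Pi_0$ project onto the $k$ eigenvectors in question, and put $B=M^{-1/2}\Pi_0M^{-1/2}\preceq A$. Let $\hat B$ be an independent sketch of $B+A/m^2$, and take
$$f=\min\{\mathrm{tr}(\hat BH)/(4h),1\}\,\mathbf 1\{\mathrm{tr}(\hat AH)\le2h\}.$$
When both sketches are accurate, $f\ge\mathrm{tr}(BH_i)/(8h)$ on a retained episode, and on any episode
$$f\le\frac{\mathrm{tr}(BH)}{2h}\mathbf 1\{\mathrm{tr}(AH)\le4h\}+\frac2{m^2}.$$
All steps of an episode with $\mathrm{tr}(AH)\le4h$ are active. Hence (F1) gives
$$k=\mathrm{tr}(BM)\le8\,\mathrm{tr}(B\Sigma)+\tilde O(dh)\le k/2+\tilde O(dh).\qquad\square$$

Comparisons with $|\beta|$ close to one provide little curvature. We now set them aside, together with those whose leverage becomes large without them. This classification depends on $\theta^*$ and is used only in the analysis.

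**Lemma 4.3.** *The active steps can be divided into good and bad steps, by a rule that depends only on $x$ and is independent of batch 3, so that the following hold with $\Gamma=\lambda I+m\,\mathbb E\sum_{\rm good}xx'$.*

*(a) Good steps have $|\beta|\le1/2$ and $x'\Gamma^{-1}x\le64b\,\ell$.*

*(b) $\Omega:=m\,\mathbb E\sum_{\rm bad}\ell\lesssim dh$.*

*(c) $M^{-1/2}\Gamma M^{-1/2}$ has $\tilde O(dh)$ eigenvalues below $1/32$.*

*Proof.* First declare bad the active steps with $|\beta|>1/2$. The active steps of an episode have total leverage at most $4h$. So by Lemma 4.1 these steps contribute $\Omega_0\lesssim dh$ to $\Omega$.

Next, repeatedly declare bad all steps with $x'\Gamma^{-1}x>64b\,\ell$, updating $\Gamma$ after each round. This terminates because $x$ takes finitely many values, and then (a) holds. A round that subtracts $E_0$ from $\Gamma$ lowers $\log\det\Gamma$ by at least $\mathrm{tr}(\Gamma^{-1}E_0)$. Therefore
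$$64b\,(\Omega-\Omega_0)\le\log\det\Sigma-\log\det\Gamma.\tag{3}$$

Let $E=\Sigma-\Gamma$, so that $\mathrm{tr}(M^{-1}E)=\Omega$. Each eigenvalue $z$ of $\Sigma^{-1}E$ satisfies $-\log(1-z)\le b$, and hence $-\log(1-z)\le2bz$. Computing the trace in an eigenbasis of $M^{-1/2}\Sigma M^{-1/2}$, and using $E\preceq\Sigma$ on the $k$ exceptional vectors, gives $\mathrm{tr}(\Sigma^{-1}E)\le k+16\Omega$. The right side of (3) is thus at most $2b(k+16\Omega)$. It follows that $\Omega\le2\Omega_0+k/16$, which proves (b).

By Weyl's inequality, the number of eigenvalues in (c) is at most $k+32\Omega$. $\square$

The next result is the main technical step. Define the linear statistic
$$g=\Gamma^{-1}\sum_{\text{good}}e\,x.$$
Here and in the theorem, sums run over the steps of batch 3.

**Theorem 4.4.** *We have $\sum_{\rm good}xx'\preceq2\Gamma$, $\;g'\Gamma g\lesssim d$, and*
$$\sum_{\rm active}\big(\tanh(v_h'x)-\beta-\mathbf 1_{\rm good}\,g'x\big)^2\lesssim dh.\tag{4}$$

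*Proof.* The fitted means solve a strongly convex dual problem. We construct a feasible point of that problem that is nearly linear in the noise and nearly optimal.

Change coordinates so that $\Gamma=I$. The penalty $\lambda|v|^2$ becomes $v'\Lambda v$, where $\Lambda\preceq I$ and $\Delta'\Lambda\Delta\le4/m\lesssim h$. By Lemma 4.3(c), there is an orthogonal projection $\Pi$ with
$$\mathrm{rank}(I-\Pi)\lesssim dh,\qquad|\Pi x|^2\le32\ell\ \text{ for all }x.\tag{5}$$
By Lemma 4.3(b) and (F1), $\sum_{\rm bad}\ell\lesssim dh$.

*Step 1: the dual problem.* Let $\mathrm{kl}(\gamma,\beta)$ be the divergence between $\pm1$ variables with means $\gamma$ and $\beta$. Its second derivative in $\gamma$ is $1/(1-\gamma^2)\ge1$. Assign a variable $\gamma\in[-1,1]$ to each active step, and minimize
$$\Psi(\gamma,v)=\sum\mathrm{kl}(\gamma,\beta)+\tfrac12(v-\Delta)'\Lambda(v-\Delta)$$
subject to
$$\sum x(\gamma-\beta)+\Lambda v=\sum xe.\tag{6}$$
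The solution is $v=v_h$, $\hat\gamma=\tanh(v_h'x)$. Indeed, (6) is then the optimality condition for $v_h$, and $v_h-\Delta$ is a Lagrange multiplier.

Put $\|(z,w)\|^2=\sum z^2+w'\Lambda w$. For a feasible point write $p=(\gamma-\beta,v-\Delta)$, so that $\Psi\ge\frac12\|p\|^2$. Let $\hat p$ correspond to the solution. For any vector $c$, constraint (6) makes $p-\hat p$ orthogonal to $p_c=((c'x)_{\rm active},c)$. Hence $\|p\|^2-\|\hat p\|^2\le\|p-p_c\|^2$. By strong convexity, every feasible point satisfies
$$\tfrac12\sum(\gamma-\hat\gamma)^2\le\Psi(\gamma,v)-\tfrac12\|\hat p\|^2\le\Big(\Psi(\gamma,v)-\tfrac12\|p\|^2\Big)+\tfrac12\|p-p_c\|^2.\tag{7}$$

*Step 2: half-samples.* For episode $i$, let $G_i=\sum_{\rm good}xx'$ and $g_i=\sum_{\rm good}xe$, so that $g=\sum_ig_i$. By Lemma 4.3(a), $\mathrm{tr}\,G_i\le256bh$.

Index the episodes by $\mathbb F_2^{\log_2m}$, and call each of its $2(m-1)$ affine hyperplanes a *half*. Each episode lies in exactly half of the halves. Among the halves containing $i$, a fraction $m/(2(m-1))$ omit any given $j\ne i$. For a half $\mathcal I$, put
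$$G_{\mathcal I}=\tfrac12\Lambda+\sum_{i\in\mathcal I}G_i,\qquad g_{\mathcal I}=\sum_{i\in\mathcal I}g_i.$$
The mean of $G_{\mathcal I}$ is $I/2$. By (F3) and (F2),
$$\|G_{\mathcal I}-\tfrac12I\|_{\rm op}\lesssim\sqrt h,\qquad|g_i|^2\lesssim h,\qquad|g_{\mathcal I}|^2\lesssim d,\qquad|(I-\Pi)g|^2\lesssim dh.\tag{8}$$
For large $C_0$ this gives $\frac14I\preceq G_{\mathcal I}\preceq\frac34I$. The first two claims of the theorem follow.

*Step 3: the bad steps.* Fix a half $\mathcal I$ and condition on its episodes. List the bad steps of the other half in chronological order, $j=1,2,\dots$, and let $\omega_j=1-\beta_j^2$ be the conditional variance of $e_j$. Starting from $W_0=G_{\mathcal I}$, define
$$\alpha_j=\min\Big\{1,\sqrt{\frac{512h_0}{x_j'W_{j-1}^{-1}x_j}}\Big\},\qquad\tilde x_j=\alpha_jx_j,\qquad W_j=W_{j-1}+\omega_j\tilde x_j\tilde x_j',$$
$$\tilde\ell_j=\tilde x_j'W_{j-1}^{-1}\tilde x_j\le512h_0,\qquad\zeta_j=\sum_{k\ge j}W_k^{-1}\tilde x_ke_k.$$

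Let $a$ be a vector known before the label of step $j$. The Sherman–Morrison formula gives
$$\omega_kW_k^{-1}\tilde x_k\tilde x_k'W_k^{-1}\preceq W_{k-1}^{-1}-W_k^{-1}.$$
So the martingale $a'\zeta_j$ has total conditional variance at most $a'W_{j-1}^{-1}a$. Its squared increments are at most four times this number. By (F2),
$$(a'\zeta_j)^2\lesssim a'W_{j-1}^{-1}a.\tag{9}$$
In particular $(\tilde x_j'\zeta_j)^2\lesssim\tilde\ell_j$, so $|\tilde x_j'\zeta_j|\le1/2$ for large $C_0$. Since $\omega_j\le2(1-|\beta_j|)$, the numbers
$$\gamma_j^{\mathcal I}=(1-\alpha_j)y_j+\alpha_j(\beta_j+\omega_j\tilde x_j'\zeta_j)$$
lie in $[-1,1]$. Exchanging the order of summation gives
$$\sum_jx_j(\gamma^{\mathcal I}_j-\beta_j)=\sum_j(1-\alpha_j)x_je_j+\sum_k(W_k-W_0)W_k^{-1}\tilde x_ke_k=\sum_jx_je_j-G_{\mathcal I}\zeta_1.\tag{10}$$

We claim that
$$|\zeta_1|^2+\sum_j\mathrm{kl}(\gamma^{\mathcal I}_j,\beta_j)\lesssim dh.\tag{11}$$
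Let $B=\sum_{\rm bad}xx'$. We have $\det W_j/\det W_{j-1}=1+\omega_j\tilde\ell_j$, and $B\preceq2\Pi B\Pi+2(I-\Pi)B(I-\Pi)$. So (5) gives
$$\sum_j\omega_j\tilde\ell_j\le2\log\det(I+4B)\lesssim\sum_{\rm bad}|\Pi x|^2+\mathrm{rank}(I-\Pi)\lesssim dh.\tag{12}$$
Call step $j$ *heavy* if $\alpha_j<1$. If $\Pi=I$, then $x_j'W_{j-1}^{-1}x_j\le128\ell_j\le512h$, and no step is heavy. If $\Pi\ne I$, then $1\lesssim dh$ by (5). In both cases $\tilde\ell_j\lesssim dh$. Since $|W_j^{-1}\tilde x_j|^2\le4\tilde\ell_j$, (F2) and (12) give $|\zeta_1|^2\lesssim dh$.

By convexity and the $\chi^2$ bound on the divergence,
$$\mathrm{kl}(\gamma_j^{\mathcal I},\beta_j)\le\mathbf 1_{\rm heavy}\,\mathrm{kl}(y_j,\beta_j)+\omega_j(\tilde x_j'\zeta_j)^2.$$
The last terms sum to $\tilde O(dh)$ by (12). Heavy steps have $\tilde\ell_j=512h_0$, so (12) also gives $\sum_{\rm heavy}\omega_j\lesssim dh$. The number $\mathrm{kl}(y_j,\beta_j)$ is minus the log-probability of the observed label. It is at most $\omega_j$ for the likelier label. It is always $\tilde O(1)$, because with overwhelming probability no label of probability below $e^{-CL}$ occurs. By (F2), the number of heavy steps with the less likely label is $\tilde O(1+\sum_{\rm heavy}\omega_j)$. Heavy steps exist only when $1\lesssim dh$, so (11) follows.

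*Step 4: a feasible point.* Put
$$c_{\mathcal I}=G_{\mathcal I}^{-1}g_{\mathcal I^c}+\zeta_1=2g_{\mathcal I^c}+r_{\mathcal I}.$$
By (8) and (11), $|r_{\mathcal I}|^2\lesssim dh$. By (10),
$$G_{\mathcal I}c_{\mathcal I}+\sum_{\text{bad in }\mathcal I^c}x(\gamma^{\mathcal I}-\beta)=\sum_{\text{active in }\mathcal I^c}xe.\tag{13}$$
Now average over halves as follows.

- For a good step of episode $i$, set $\gamma=\beta+c_i'x$, where $c_i$ is the average of $c_{\mathcal I}$ over the halves containing $i$.
- For a bad step of episode $i$, let $\gamma$ be the average of $\gamma^{\mathcal I}$ over the halves omitting $i$.
- Let $v$ be the average of all the $c_{\mathcal I}$.

Twice the average of (13) is exactly (6).

For a good step in $\mathcal I$, the vector $G_{\mathcal I}^{-1}x$ is independent of the other half. So (F2) and (9) give $|c_{\mathcal I}'x|\lesssim|x|$. Therefore, on good steps,
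$$|\gamma-\beta|\lesssim|x|\lesssim\sqrt h.\tag{14}$$
For large $C_0$ this is at most $1/4$, so the point is feasible.

*Step 5: the right side of (7).* On a good step put $z=\gamma-\beta$. Since $|\beta|+|z|\le3/4$, Taylor's theorem gives $\mathrm{kl}(\gamma,\beta)-z^2/2\le Cz^2(\beta^2+z^2)$. On bad steps we use (11) and convexity. With (14), Lemma 4.1 and (F1), this yields
$$\Psi(\gamma,v)-\tfrac12\|p\|^2\lesssim h\sum_i\min\Big\{1,\sum_t\beta_{it}^2\Big\}+h\sum_i\mathrm{tr}\,G_i+dh\lesssim dh.$$

By the counting in Step 2, $c_i$ equals $\frac m{m-1}(g-g_i)$ plus the average of $r_{\mathcal I}$ over the halves containing $i$. Hence
$$\sum_{\rm good}\big((c_i-g)'x\big)^2\lesssim\frac{|g|^2}{m^2}+\max_i|g_i|^2\sum_i\mathrm{tr}\,G_i+\max_{\mathcal I}|r_{\mathcal I}|^2\lesssim dh.$$
On bad steps, $(\gamma-\beta)^2\le2\,\mathrm{kl}(\gamma,\beta)$. Together these bounds give
$$\sum_{\rm active}(\gamma-\beta-\mathbf 1_{\rm good}\,g'x)^2\lesssim dh.\tag{15}$$

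Take $c=\Pi g$ in (7). By (8), replacing $g$ with $\Pi g$ on good steps costs $\tilde O(dh)$. For a bad step of episode $i$, the vector $g-g_i$ is independent of $x$. So (F2) and (8) give $(x'\Pi g)^2\lesssim|\Pi x|^2$, and these terms sum to $\tilde O(dh)$. The last component of $p-p_c$ is
$$v-\Delta-\Pi g=\mathrm{avg}_{\mathcal I}\,r_{\mathcal I}+(I-\Pi)g-\Delta,$$
whose squared $\Lambda$-norm is $\tilde O(dh)$. Thus $\|p-p_c\|^2\lesssim dh$.

Inequality (7) now gives $\sum(\gamma-\hat\gamma)^2\lesssim dh$. With (15), this proves (4). $\square$

We now combine the levels, writing $g_h$ and $\Gamma_h$ for the objects at level $h$. For a step of level $h$ in a fresh episode, put $z_t=g_h'x_t$ if the step is good at that level. Put $z_t=0$ for all other steps. Define the remainder $\varrho_t$ by
$$\hat\beta_t=\beta_t+z_t+\varrho_t.$$

**Corollary 4.5.** *We have $\mathbb E\sum_tz_t^2\lesssim d/m$ and $\mathbb E\min\{1,(\sum_t\varrho_t^2)^{1/2}\}\lesssim d/m$.*

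*Proof.* Level $h$ contributes at most $g_h'\Gamma_hg_h/m\lesssim d/m$ to the first expectation.

For the second, let $f_h=\min\{1,(\sum_{t\text{ of level }h}\varrho_t^2)^{1/2}\}$. Except at the lowest level, $f_h$ vanishes unless the episode has a step that is not $(h/2)$-active. By Lemma 4.2(a) and (F1), batch 3 contains $\tilde O(d/h)$ such episodes. At the lowest level the same count holds because $m\le1/h$. By (4) and Cauchy–Schwarz, the sum of $f_h$ over batch 3 is $\tilde O(\sqrt{dh\cdot d/h})=\tilde O(d)$.

The function $f_h$ depends on batch 3 only through $(v_h,g_h)$. These vectors have norm $e^{O(L)}$, and $f_h$ is $\sqrt{Td}$-Lipschitz in each. The uniform version of (F1) gives $\mathbb Ef_h\lesssim d/m$.

Finally, an episode has a step with no level with probability $\tilde O(d/m)$, by Lemma 4.2(a) at $h_0$. Summing over the $O(\log m)$ levels completes the proof. $\square$

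## 5. Bounds on Regret

We need two lemmata. The first says that an expected payoff is linear in the conditional probabilities, up to a squared Hellinger error with no factor of $T$.

**Lemma 5.1.** *Let $P$ and $\hat P$ be laws of $T$ successive draws from finite sets, with conditional laws $p_t$ and $\hat p_t\ll p_t$. Draws with a common conditional law may be interleaved. Let $\sigma\le T$ be such that the event $\{t\le\sigma\}$ is known before draw $t$. For $F\in[0,1]$, let $A_t(o)$ be the change in $\mathbb E_P[F\mid\text{past}]$ when draw $t$ equals $o$. Then*
$$\Big|\mathbb E_{\hat P}F-\mathbb E_PF-\mathbb E_P\sum_{t\le\sigma}\sum_o(\hat p_t-p_t)(o)A_t(o)\Big|\le C\Big(P(\sigma<T)+\mathbb E_P\sum_{t\le\sigma}\mathsf H^2(p_t,\hat p_t)\Big).$$

*Proof.* Expectations are under $P$, and sums and products are over $t\le\sigma$. Let $Y_t=\sqrt{\hat p_t/p_t}-1$ at the realized draw, and put
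$$V=\sum Y_t^2,\qquad X=\sum(\hat p_t/p_t-1)=2\sum Y_t+V,\qquad Z=\prod(1+Y_t)^2.$$
Then $\mathbb EV=\mathbb E\sum\mathsf H^2(p_t,\hat p_t)$, and $\mathbb E[FX]$ is the linear term in the statement.

Each $Y_t$ has nonpositive conditional mean. So $X\le2U+V$, where $U$ is the martingale part of $\sum Y_t$ and $\mathbb EU^2\le\mathbb EV$. Since $2U\le1+U^2$, every event $\mathcal E$ satisfies
$$\mathbb E[(1+X)_+\mathbf 1_{\mathcal E}]\le2P(\mathcal E)+2\,\mathbb EV.\tag{16}$$
If $V\le1/4$, then $\log(1+Y_t)\ge Y_t-Y_t^2$, so $Z\ge1+X-3V$. On $\{V>1/4\}$ we use (16) and Markov's inequality. Since $\mathbb E(Z-1-X)=0$, this gives
$$\mathbb E|Z-1-X|=2\,\mathbb E(1+X-Z)_+\le C\,\mathbb EV.$$

The density $Z$ defines the law that follows $\hat P$ through $\sigma$ and $P$ afterwards. Its total variation distance from $\hat P$ is at most $\mathbb E[Z\mathbf 1_{\sigma<T}]$. By the last display and (16), this is at most $2P(\sigma<T)+C\,\mathbb EV$. $\square$

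**Lemma 5.2** (Fefferman's inequality, see [10]). *Let $D_t$ and $r_t$ be adapted to $(\mathcal F_t)$, and suppose that $\mathbb E[\sum_{j\ge t}D_j^2\mid\mathcal F_t]\le B$ for all $t$. Then $\mathbb E\sum_t|D_tr_t|\le\sqrt{2B}\;\mathbb E(\sum_tr_t^2)^{1/2}$.*

We can now state the main result.

**Theorem 5.3.** *Consider any Boltzmann process and any finite family $\mathcal G$ of payoffs, fixed before the data are drawn. Let $u=\log(2|\mathcal G|/\delta)$. With probability at least $1-\delta$, the rule returned by Algorithm 1 satisfies, for all $F\in\mathcal G$,*
$$|\mathrm{Reg}(F)|\le C\sqrt{\frac{\mathrm{Var}(F)\,u\log m}{m}}+L^C\,\frac{d+u}{m}.\tag{17}$$

*Proof.* We reduce the regret to a linear function of the label noise, and then bound that function.

Apply Lemma 5.1 with the triple $(a_t^+,a_t^-,y_t)$ as draw $t$, where $y_t$ indicates the alternative that is executed. Put $\nu^0_t=\mu_0\otimes\mu_0$. The conditional laws of the expert and the learner are
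$$p_t=\nu_t\,\frac{1+y\beta_t}2,\qquad\hat p_t=\nu_t^0\,\frac{1+2y\bar\beta_t}2.$$
Let $\sigma$ be the largest $t\le\sigma_0$ with $\sum_{j<t}\varrho_j^2\le1$.

By convexity, $\mathsf H^2(\nu_t,\nu_t^0)\le\eta_t$. The triangle inequality then gives $\mathsf H^2(p_t,\hat p_t)\le C(\eta_t+\mathbb E_{\nu_t}[\beta_t^2+\hat\beta_t^2])$. Also,
$$\hat\beta_t^2\le3\big(\beta_t^2+z_t^2+\min\{1,\varrho_t^2\}\big),\qquad\sum_{t\le\sigma}\min\{1,\varrho_t^2\}\le2\min\Big\{1,\sum_t\varrho_t^2\Big\}.$$
Lemma 4.1 and Corollary 4.5 therefore give
$$\mathbb P(\sigma<T)+\mathbb E\sum_{t\le\sigma}\big(\eta_t+\hat\beta_t^2+\mathsf H^2(p_t,\hat p_t)\big)\lesssim d/m.\tag{18}$$

Under the expert's law, unexecuted alternatives do not affect $F$. So $A_t$ depends on the draw only through the executed choice. Put $D_t=A_t(a_t^+)-A_t(a_t^-)$ for $t\le\sigma_0$, and $D_t=0$ afterwards. Then $|D_t|\le1$, and $D_t$ does not depend on batch 3.

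For $t\le\sigma$, the conditional mean of $A_t$ is $\mathbb E_{\mu_0}A_t+\mathbb E_{\nu_t}[\beta_tD_t]$ for the expert and $\mathbb E_{\mu_0}A_t+\mathbb E_{\nu_t^0}[\bar\beta_tD_t]$ for the learner. We have $|\bar\beta_t-\hat\beta_t|\le\hat\beta_t^2$. Writing $\nu_t^0-\nu_t$ as a difference of squares and applying Cauchy–Schwarz gives
$$\big|(\mathbb E_{\nu_t^0}-\mathbb E_{\nu_t})[\bar\beta_tD_t]\big|\le\mathbb E_{\nu_t}\hat\beta_t^2+2\eta_t.$$
By Lemma 5.1 and (18),
$$\Big|\mathrm{Reg}(F)+\mathbb E\sum_{t\le\sigma}D_t(z_t+\varrho_t)\Big|\lesssim d/m.\tag{19}$$

Next, the pointwise bound $\mu_0\le2\mu^*+2(\sqrt{\mu_0}-\sqrt{\mu^*})^2$ gives $\mathbb E_{\nu_t}D_t^2\le6\,\mathbb E_{\mu^*}A_t^2+4\eta_t$. The $A_t$ are increments of a martingale with values in $[0,1]$. So, with $\mathcal F_t$ the history through step $t$,
$$\mathbb E\Big[\sum_{j\ge t}D_j^2\,\Big|\,\mathcal F_t\Big]\le7,\qquad V:=\mathbb E\sum_tD_t^2\le6\,\mathrm{Var}(F)+\tilde O(d/m).\tag{20}$$

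Since $|\varrho_t|\le2+|z_t|$, the inequality $|\varrho_t|>3$ implies $|\varrho_t|\le3z_t^2$. By the definition of $\sigma$,
$$\Big(\sum_{t\le\sigma}\varrho_t^2\Big)^{1/2}\le\sqrt{10}\,\min\Big\{1,\Big(\sum_t\varrho_t^2\Big)^{1/2}\Big\}+3\sum_tz_t^2.$$
Lemma 5.2 and Corollary 4.5 give $\mathbb E\sum_{t\le\sigma}|D_t\varrho_t|\lesssim d/m$. By Cauchy–Schwarz and (20),
$$\mathbb E\sum_{t>\sigma}|D_tz_t|\le\Big(7\,\mathbb P\Big(\sum_t\varrho_t^2>1\Big)\,\mathbb E\sum_tz_t^2\Big)^{1/2}\lesssim d/m.$$
Thus, on one overwhelming event and for every payoff $F$, (19) becomes
$$\Big|\mathrm{Reg}(F)+\sum_hw_h'g_h\Big|\lesssim d/m,\qquad w_h=\mathbb E\sum_{t\text{ of level }h,\text{ good}}D_tx_t.\tag{21}$$

It remains to bound the linear term. Let $V_h$ be the part of $V$ coming from steps of level $h$. Cauchy–Schwarz gives $w_h'\Gamma_h^{-1}w_h\le V_h/m$. Given batches 1 and 2, the sum $\sum_hw_h'g_h$ is a martingale $\sum\chi e$ over the steps of batch 3, with predictable coefficients
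$$\chi=\sum_h\mathbf 1\{\text{good at level }h\}\,w_h'\Gamma_h^{-1}x.$$
By the first claim of Theorem 4.4 and the triangle inequality,
$$\sum\chi^2\le\Big(\sum_h\sqrt{2V_h/m}\Big)^2\le\frac{CV\log m}m.$$
For every real $s$, Hoeffding's lemma shows that $\exp(s\sum\chi e-\frac{s^2}2\sum\chi^2)$ has mean at most one. So, within the overwhelming event,
$$\Big|\sum\chi e\Big|\le C\sqrt{Vu\log m/m}$$
except with probability $2e^{-2u}$. A union bound over $\mathcal G$, together with (20) and (21), gives (17). $\square$

The algorithm does not use $\mathcal G$. A single learned transition model can therefore be used to compare many policies.

**Corollary 5.4.** *Suppose that the transitions are of Boltzmann type and the agent's policy $\mu^*$ is arbitrary. Fix a payoff $F$ and a finite set $\mathcal P$ of policies such that $\prod_t\mu(a_t|s_t)/\mu^*(a_t|s_t)\le W$ on all trajectories, for every $\mu\in\mathcal P$. Let $u=\log(2|\mathcal P|/\delta)$. With probability at least $1-\delta$, for every $\mu\in\mathcal P$, the values of $\mu$ in the true and learned models, both started from the true initial law, differ by at most*
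$$C\sqrt{Wu\log m/m}+L^CW(N+u)/m.$$
*The best member of $\mathcal P$ in the learned model is thus within twice this amount of the best member in the true model.*

*Proof.* Apply Theorem 5.3, in case 2 of Section 2, to the payoffs $W^{-1}F\prod_t\mu(a_t|s_t)/\mu^*(a_t|s_t)$. Each has variance at most $1/W$. $\square$

We now return to the setting of [23]. The agent's chain has a unique stationary distribution $\pi^*$, and the data are independent stationary tuples $(s,a,q)$. Run Algorithm 1 with $T=1$, once for the policy and once for the transitions. This gives stationary kernels $\hat\mu$ and $\hat P$.

The two candidates in a comparison can coincide, so these kernels have the same supports as the true ones. The learned chains therefore also have unique stationary distributions. For a reward $R(s,a)\in[0,1]$, let $\bar R(P,\mu)$ be the long-run average reward.

**Definition 2.** The *condition number* of a chain with transition matrix $\mathbf M$ is the larger of $1$ and
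$$\sup\big\{\|v'(I-\mathbf M)^\#\|_1:\ v'\mathbf 1=0,\ \|v\|_1=1\big\},$$
where $\#$ denotes the group inverse. This supremum is one of the condition numbers used in [23].

**Theorem 5.5.** *Fix $R$. Each of the following holds with probability at least $1-\delta$.*

*(a) If the policy is of Boltzmann type and $\kappa$ is the condition number of the chain $(P^*,\hat\mu)$, then*
$$|\bar R(P^*,\mu^*)-\bar R(P^*,\hat\mu)|\lesssim\sqrt{\kappa/m}+\kappa n/m.$$

*(b) If both kernels are of Boltzmann type and $\kappa$ is the condition number of the chain $(\hat P,\hat\mu)$, then*
$$|\bar R(P^*,\mu^*)-\bar R(\hat P,\hat\mu)|\lesssim\sqrt{\kappa/m}+\kappa(n+N)/m.$$

*Proof.* Fix a power of two $T_0\le m$, and let $T_1=T_0\log_2m$. Let $(\upsilon_t)$ be the law of a sum of $\log_2m$ independent uniform variables on $\{0,\dots,T_0-1\}$. Start both chains from $\pi^*$, and take $F=\sum_{t<T_1}\upsilon_tR(s_t,a_t)$. Under the true chain, $\mathbb EF=\bar R(P^*,\mu^*)$.

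Apply Lemma 5.1 to these $T_1$ time steps, with no stopping. Every state has law $\pi^*$ under the true chain. So the linear term for the actions is
$$T_1\,\mathbb E_{\pi^*}\sum_a(\hat\mu-\mu^*)(a|s)f(s,a),\qquad f(s,a)=\frac1{T_1}\sum_t\mathbb E[A_t\mid s_t=s,a_t=a].$$
The function $f$ does not depend on the data. It satisfies $|f|\le1$ and $\mathbb Ef^2\le\mathrm{Var}(F)/T_1\le1/T_1$. Theorem 5.3, applied to the one-step payoff $(1+f)/2$, bounds the linear term by $\tilde O(\sqrt{T_1/m}+T_1n/m)$. Inequality (18) with $T=1$ gives $\mathbb E_{\pi^*}\mathsf H^2(\hat\mu,\mu^*)\lesssim n/m$, so the remainder is $\tilde O(T_1n/m)$. In part (b), the transitions contribute the same terms with $N$ in place of $n$. These bounds hold simultaneously for the $O(\log m)$ choices of $T_0$.

We may assume $4\kappa\le m$, since otherwise the claim is trivial. Choose $T_0\in[4\kappa,8\kappa)$. For the learned chain $\mathbf M$ and any $v$ with $v'\mathbf 1=0$,
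$$v'\frac1{T_0}\sum_{t<T_0}\mathbf M^t=\frac1{T_0}\,v'(I-\mathbf M)^\#(I-\mathbf M^{T_0}).$$
The right side has $\ell_1$ norm at most $\|v\|_1/2$. Iterating $\log_2m$ times shows that the mean of $F$ under the learned chain is within $1/m$ of its average reward. $\square$

## 6. Lower Bounds

The examples in this section have $T=1$ and actions $a=\pm1$. Drawing states independently turns them into average-reward problems with $\kappa=1$. We specify a vector $x(s)\in[-1,1]^d$ for each state, and let the mean action be $\tanh(\theta'x(s))$. This is model (1) with features $(\mathbf 1+ax(s))/2$ and parameter $2\theta$. Here $m$ is the total number of samples.

### 6.1. Arbitrary Learners

**Theorem 6.1.** *Let $K=1$ and $1\le r\le d$. For every learner that does not observe the payoff, there is an instance whose parameter has at most $r$ nonzero entries and for which*
$$\mathbb E\,\max\{\mathrm{Reg}(F),0\}\ge c\,\min\Big\{1,\ \frac1{\sqrt m}+\frac{\sqrt{r\min\{d,m\}}}m\Big\}.$$

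With $r=d$, this shows that Theorem 5.3 is optimal in $d$ and $m$ up to logarithms. With $d\ge m$, it gives the rate $\sqrt{r/m}$. So sparsity cannot turn the term $d/m$ into $r\log d/m$.

*Proof.* For the term $1/\sqrt m$, take one state, with mean action $\varsigma\tanh\alpha$ and payoff $(1+\varsigma a)/2$. Here $\varsigma=\pm1$ and $\alpha=1/(4\sqrt m)$. By Pinsker's inequality, the two data laws are within total variation $1/4$. So for one of the two signs, with probability at least $3/8$, the learner's mean action does not have sign $\varsigma$. The regret is then at least $\frac12\tanh\alpha$.

For the other term, put
$$k=\lfloor d/r\rfloor,\qquad q=\min\{1,d/(50m)\},\qquad\alpha=\tfrac12\min\{1,\sqrt{r/(mq)}\}.$$
Form $r$ blocks of $k$ coordinates. With probability $q$, the state is a uniform block $j$ together with a uniform $z\in\{\pm1\}^k$, and $x(s)$ is $z$ placed in block $j$. Otherwise the state has zero features and zero payoff.

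Draw the blocks $\theta_j$ independently. Each is zero with probability $1/2$, and is otherwise $\alpha$ times a uniform signed coordinate vector. The payoff at $(j,z)$ is $(1+a\,\theta_j'z/\alpha)/2$.

The expert earns $\frac q2(1+\frac12\tanh\alpha)$ on average. Let $\bar\theta$ be the posterior mean of $\theta_j/\alpha$. By Cauchy–Schwarz, any learner earns at most $\frac q2(1+(\mathbb E|\bar\theta|^2)^{1/2})$.

Revealing the other blocks can only increase $\mathbb E|\bar\theta|^2$. Given them, let $Z_{i,\pm}$ be the likelihood ratios of the $2k$ nonzero values of $\theta_j$ against zero. Under $\theta_j=0$, each has variance
$$\chi^2=\Big(1+\frac qr\tanh^2\alpha\Big)^m-1\le\frac{2mq\alpha^2}r.$$
The likelihood ratio $\bar Z$ of the prior mixture is at least $1/2$. Hence
$$\mathbb E|\bar\theta|^2\le\sum_{i\le k}\mathbb E_{\theta_j=0}\frac{(Z_{i,+}-Z_{i,-})^2}{16k^2\bar Z}\le\frac{\chi^2}{2k}\le\frac{2mq\alpha^2}d\le\frac{\alpha^2}{25}.$$
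The average regret is at least $\frac q2(\frac12\tanh\alpha-\frac\alpha5)\ge q\alpha/8$, which has the required order. $\square$

### 6.2. Maximum Likelihood

**Theorem 6.2.** *Let $C\le d\le m/(C\log m)$. There is an instance with $K=2m^2$ for which, with probability at least $1/2$, the following holds simultaneously for all $B\in[0,\infty]$. Every maximizer of the likelihood subject to $\|\theta\|_1\le B$ has regret at least $c\sqrt{d/m}$.*

The theorem covers any rule for choosing $B$, including the hold-out validation in [23]. At $m=d^2$, maximum likelihood has regret at least $c\,m^{-1/4}$ on this instance, whereas Algorithm 1 has regret $\tilde O(m^{-1/2})$.

*Proof.* Let $k=\lfloor d/2\rfloor$, write $\vartheta=\theta/m^2$, and let $\bar\vartheta=k^{-1}\sum_{j\le k}\vartheta_j$. There are four groups of states. Each group has probability $1/4$, spread uniformly over its states.

| States | $\theta'x(s)$ | Payoff |
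|---|---|---|
| $s_j$, $j\le k$ | $\vartheta_j$ | $0$ |
| $s_j'$, $j\le k$ | $m^2\vartheta_j$ | $0$ |
| $s_0$ | $\bar\vartheta$ | $(1-a)/2$ |
| $s_j$, $k<j\le2k$ | $\vartheta_j$ | $(1+a)/2$ |

The true parameter has $\vartheta^*_j=(\log m)/m^2$ for $j\le k$, and $\vartheta_j^*=1$ for $k<j\le2k$. Let $N_j$ and $Y_j$ be the number and the sum of the actions observed at $s_j$. By the Chernoff and Chebyshev inequalities, all of the following hold with probability at least $1/2$.

- Every $s_j'$ is observed, always with action $+1$.
- $1\le N_j\le m/(2k)$ for $j\ge1$, and $Y_j\ge N_j/2$ for $j>k$.
- $|Y_0|\le C_1\sqrt m$ and $k^{-1}\sum_{j>k}Y_j/N_j\le\tanh1+C_1/\sqrt m$.
- $\sum_{1\le j\le k}(Y_j)_+\ge c_1\sqrt{km}$.

Here $c_1$ and $C_1$ are absolute constants. The last item holds because, given the counts, the $Y_j$ are independent and each exceeds $c\sqrt{N_j}$ with probability at least $1/4$.

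A constrained maximizer also maximizes the log-likelihood minus $\rho\|\vartheta\|_1$ for some $\rho\ge0$. For $j\le k$, a negative $\vartheta_j$ would make the partial derivative of the log-likelihood at least $m^2-3m>0$, because of $s_j'$. Hence $\vartheta_j\ge0$.

The partial derivative is at most $\rho$, and the contribution of $s_j'$ to it is nonnegative. Therefore
$$N_j\vartheta_j\ge(Y_j)_+-\rho-(|Y_0|+m\bar\vartheta)/k.$$
Summing over $j\le k$ gives
$$\tfrac32m\bar\vartheta\ge c_1\sqrt{km}-k\rho-C_1\sqrt m.\tag{22}$$
For $j>k$, the optimality condition reads $\tanh\vartheta_j=(Y_j-\rho)_+/N_j$. Thus
$$8\,\mathrm{Reg}(F)\ge\tanh\bar\vartheta+\min\{2k\rho/m,\,1/2\}-(C_1+1)/\sqrt m.$$
If $k\rho\ge\frac12c_1\sqrt{km}$, the second term is at least $c\sqrt{k/m}$. Otherwise, (22) gives the same bound for the first term, provided $k$ is large. Both terms are nonnegative, and the last term is negligible for large $k$. $\square$

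## 7. Conclusion

For well-specified Boltzmann policies and transition models with bounded features and parameter, matching a fixed unknown payoff to accuracy $\varepsilon$ with high probability takes $\tilde\Theta(d/\varepsilon+1/\varepsilon^2)$ episodes in the worst case. The horizon enters only logarithmically. This rate is attained in polynomial time by correcting maximum likelihood separately at each leverage scale, and $\ell_1$-constrained maximum likelihood does not attain it.

The guarantee applies to payoffs fixed before the data are drawn, and it is not a bound in total variation. We have not optimized the logarithmic factors. We also have not determined the best dependence on $\kappa$ in Theorem 5.5, or the behavior of the method under misspecification.

## References

[1] P. Auer, Using confidence bounds for exploitation-exploration trade-offs, Journal of Machine Learning Research 3 (2002) 397–422.

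[2] P.J. Bickel, Y. Ritov, Nonparametric estimators which can be "plugged-in", Annals of Statistics 31 (4) (2003) 1033–1053.

[3] G. Brown, S.B. Hopkins, A. Smith, Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions, in: Conference on Learning Theory, 2023, arXiv:2301.12250.

[4] D. Carmon, R. Livni, A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, in: International Conference on Artificial Intelligence and Statistics, 2024.

[5] O. Catoni, PAC-Bayesian Supervised Classification, Institute of Mathematical Statistics, 2007.

[6] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, Econometrics Journal 21 (1) (2018) C1–C68.

[7] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy, Accurate inference for adaptive linear models, in: International Conference on Machine Learning, 2018.

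[8] J. Dunagan, S. Vempala, Optimal outlier removal in high-dimensional spaces, Journal of Computer and System Sciences 68 (2) (2004) 335–373.

[9] D.J. Foster, A. Block, D. Misra, Is behavior cloning all you need? Understanding horizon in imitation learning, in: Advances in Neural Information Processing Systems, 2024, arXiv:2407.15007.

[10] A.M. Garsia, Martingale Inequalities: Seminar Notes on Recent Progress, W.A. Benjamin, 1973.

[11] M.K. Hanawal, H. Liu, H. Zhu, I.C. Paschalidis, Learning policies for Markov decision processes from data, IEEE Transactions on Automatic Control 64 (6) (2019) 2298–2309.

[12] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Annals of Statistics 28 (5) (2000) 1302–1338.

[13] N. Lin, Y. Liu, A. Smith, Perturbation analysis of Markov chain Monte Carlo for graphical models, arXiv:2312.14246.

[14] P.J. McCarthy, Pseudo-replication: half samples, Review of the International Statistical Institute 37 (3) (1969) 239–264.

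[15] D. McFadden, Modeling the choice of residential location, Transportation Research Record 673 (1978) 72–77.

[16] S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, Annals of Statistics 16 (1) (1988) 356–366.

[17] N. Rajaraman, L.F. Yang, J. Jiao, K. Ramchandran, Toward the fundamental limits of imitation learning, in: Advances in Neural Information Processing Systems, 2020, arXiv:2009.05990.

[18] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D.J. Foster, Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification, 2025, arXiv:2502.12465.

[19] A. Schlaginhaufen, M. Kamgarpour, Fast rates for inverse reinforcement learning, 2026, arXiv:2605.14599.

[20] P. Sur, E.J. Candès, A modern maximum-likelihood theory for high-dimensional logistic regression, Proceedings of the National Academy of Sciences 116 (29) (2019) 14516–14525.

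[21] J.A. Tropp, Freedman's inequality for matrix martingales, Electronic Communications in Probability 16 (2011) 262–270.

[22] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (4) (2012) 389–434.

[23] T. Xu, H. Zhu, I.C. Paschalidis, Learning parametric policies and transition probability models of Markov decision processes from data, European Journal of Control, doi:10.1016/j.ejcon.2020.04.003.

[24] T. Zhang, From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation, Annals of Statistics 34 (5) (2006) 2180–2210.
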